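# Set Intersection and the Level of Consistency in Partly Convex Constraint Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path consistency decides a constraint network whose constraints are all closed under a majority operation. We study networks in which some *marked* variables may carry arbitrary constraints among themselves, while their constraints with unmarked variables have convex extension sets. Fix any majority operation on a finite set and any class of marked graphs closed under rooted minors. We show that the level of local consistency needed to decide such networks, with at most $n$ variables and $n$ values per variable, is either $O(\log^3 n)$ or $\Omega(\sqrt n)$, and we determine which. In the second case satisfiability is NP-complete. The operation enters this dichotomy only through one intersection property of four convex sets, which tree convex sets possess. When the operations are tree medians and the marked variables have bounded bidimensionality, we also solve the networks in polynomial time, although some of them need a logarithmic level of consistency.

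## 1. Introduction

To solve a constraint network is to give each variable a value so that no constraint is violated. The task is NP-complete, and a standard first step is to enforce local consistency, which discards small instantiations that cannot be extended. The cost of this step grows exponentially with the *level*, the number of variables examined together. It is therefore important to know what level settles satisfiability.

One line of work answers through the graph of the network. Arc consistency is enough on a tree (Freuder, 1982). If nothing is assumed about the constraints, the required level is determined by the treewidth (Atserias, Bulatov, & Dalmau, 2007).

A second line answers through the constraints. A path consistent binary network is globally consistent if its constraints are row convex (van Beek & Dechter, 1995) or tree convex (Zhang & Yap, 2006). Zhang and Yap traced this to a fact about sets: subtrees that meet pairwise have a common vertex. Enforcing consistency can destroy convexity, but it does not do so for connected row convex constraints (Deville, Barette, & Van Hentenryck, 1999) or tree-preserving constraints (Kong, Li, Li, & Long, 2017). In general, strong path consistency ensures global consistency for a constraint language exactly when the language is closed under a majority operation (Jeavons, Cohen, & Cooper, 1998).

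For tightness, Zhang and Yap showed that only some constraints need be tight, and that their position in the network matters. Their convexity theorem still asks every constraint to be convex. This suggests the following question.

> If only part of a network is convex, what level of local consistency decides it?

We mark the variables that carry arbitrary constraints, and require the rest of the network to be closed under majority operations and joined to the marked variables through convex extension sets. Two patterns govern the answer. A *full grid* is a square grid with every vertex marked. An *outer grid* has only its first row marked. For a fixed majority operation and a class of marked graphs closed under rooted minors, we obtain three cases, for networks with at most $n$ variables and $n$ values per variable.

- If the class misses some outer grid, a constant level suffices.
- If it contains all full grids, level $\Omega(\sqrt n)$ is needed.
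- Otherwise the answer depends on whether four convex sets can intersect like the four sides of a square. If they cannot, level $O(\log^3 n)$ suffices. If they can, level $\Omega(\sqrt n)$ is needed.

The third case is the main one. Subtrees never form a square, so this case separates tree convexity from general majority closure, a distinction that is invisible when the whole network is convex.

The idea is as follows. When two values of marked variables are incompatible, a path through the convex part witnesses this. If two such paths meet, four convex sets appear at the meeting point. Since these do not form a square, a further pair of values is incompatible. One well-chosen value therefore removes many paths at once, and the paths that remain form a graph with small separators.

Two further results refine the third case. For tree medians there is a polynomial algorithm, even on large domains, yet a logarithmic level can be necessary already with three-valued connected row convex constraints. For domains whose convex sets are only singletons or everything, the setting of 1-tight constraints, a constant level suffices.

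The closest earlier combination of the two lines of work is the backdoor treewidth of Ganian, Ramanujan, and Szeider (2017). It applies to every tractable finite language and does not need convex extension sets. Its structural condition, however, amounts here to the first case above, and fails on outer grids. Our work is also related to independent sets in outerstring graphs (Keil, Mitchell, Pradhan, & Vatshelle, 2017) and in ordered graphs with a forbidden pattern (Bieliński, Piecyk, & Rzążewski, 2026). We use two published structure theorems on rooted minors, stated where they are needed.

Section 2 gives the definitions. Section 3 treats the intersection of convex sets, and Section 4 lifts it to networks. Section 5 proves the polylogarithmic upper bound. Section 6 proves the lower bounds and the classification. Section 7 treats tight domains and tree domains, and Section 8 concludes.

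## 2. Preliminaries

A network has $n\ge2$ variables, each with at most $d$ values, and its constraints are listed by their allowed tuples. Its *graph* joins variables that occur in a common constraint. A *label* $(x,a)$ is a variable with one of its values. An *instantiation* is a set of labels on distinct variables. It is *consistent* if it satisfies every constraint whose variables it covers. Under a binary constraint on $x$ and $y$, the *extension set* of $(x,a)$ consists of the values of $y$ allowed with it.

**Definition 1.** A *$k$-strategy* is a nonempty family $\mathcal H$ of consistent instantiations of at most $k$ variables, closed under restriction, in which every member with fewer than $k$ variables extends to any further variable. *Level $k$ decides* a network if the network is satisfiable or has no $k$-strategy.

Enforcing strong $k$-consistency avoids a contradiction exactly when a $k$-strategy exists (Kolaitis & Vardi, 2000). It takes time $(nd)^{O(k)}$ times a polynomial in the input size.

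**Definition 2.** A *majority domain* is a finite set with an operation $m$ such that $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$. A *subdomain* is a subset closed under $m$. A subset $I$ is *convex* if $m(a,b,c)\in I$ whenever at least two of $a,b,c$ lie in $I$. A constraint on majority domains is *closed* if its tuples are closed under the coordinatewise operation.

Convex sets are the sets that absorb with respect to $m$ (Barto & Kozik, 2012). The following facts are immediate. Singletons are convex, intersections of convex sets are convex, and convex sets are subdomains. A closed relation, such as the solution set of a network of closed constraints, is itself a majority domain. Under a coordinate projection of such a relation, the preimage of a convex set is convex, and the image of a convex set is convex in the image of the relation.

**Example 1.** The *median* of three vertices of a tree is the vertex common to the three paths between them. A *tree domain* is a subdomain of a tree under the median. Subtrees are convex. The closed binary constraints include the tree-preserving constraints and, on paths, the connected row convex constraints, such as $x-y\le c$ on integer ranges.

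**Example 2.** A majority domain is *tight* if, in each of its subdomains, every nonempty convex set is a singleton or the whole subdomain. Arc consistent closed binary constraints on tight domains are 1-tight in the sense of van Beek and Dechter (1997). Any finite set becomes tight if $m$ returns its first argument on three distinct values.

**Definition 3.** A network is *partly convex*, with a set $S$ of *marked* variables, if each unmarked variable has a majority domain and each constraint is one of the following:

1. an arbitrary constraint on marked variables;
2. a closed binary constraint on two unmarked variables;
3. a binary constraint on a marked $s$ and an unmarked $v$, in which every value of $s$ has a convex extension set.

A closed constraint of higher arity is equivalent to its binary projections (Jeavons et al., 1998), and we take it in that form.

A *rooted minor* of a marked graph is obtained by deleting vertices, deleting edges, removing marks and contracting edges. A contracted edge becomes a marked vertex if either end was marked. The *bidimensionality* of a marked graph is the largest $b$ for which the $b\times b$ full grid is a rooted minor.

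**Example 3.** Suppose the graph is planar and the marked variables lie on the outer face. Every fully marked rooted minor is outerplanar, so the bidimensionality is at most 2. The treewidth can be arbitrarily large.

## 3. Intersection Properties of Convex Sets

We need two properties. The first is well known and holds in every majority domain.

**Lemma 1 (Convex Sets Intersection).** *Nonempty convex sets that intersect pairwise have a common element.*

**Proof.** We use induction on the number $l$ of sets. For $l\ge3$ and $i=1,2,3$, take $a_i$ in all the sets except possibly the $i$th. Every set contains two of $a_1,a_2,a_3$, and so contains $m(a_1,a_2,a_3)$. ∎

The second property holds only in some domains.

**Definition 4.** Convex sets $I,I',J,J'$ form a *square* if $I\cap I'=J\cap J'=\emptyset$ and each of $I,I'$ meets each of $J,J'$. A majority domain is *square-free* if none of its subdomains has a square.

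**Example 4.** In $\{0,1\}^2$ with coordinatewise majority, the four sides form a square. Tight domains are square-free, because each set in a square is a proper subset with at least two elements.

**Lemma 2 (Four Sets).** *Tree domains are square-free.*

**Proof.** Consider a subdomain of a tree. For a nonempty convex subset $I$ of it, let $\hat I$ be the union of the tree paths between members of $I$. This is a subtree.

If $\hat I$ meets $\hat J$, then $I$ meets $J$. Indeed, suppose the path between $a,a'\in I$ meets the path between $b,b'\in J$. The vertex $e=m(a,a',b)\in I$ is the vertex of the first path nearest to $b$, so it lies on the second path. Hence $e=m(b,b',e)\in J$.

In a square, $\hat I$ and $\hat I'$ would therefore be disjoint subtrees. Some vertex lies on every path between them. Both $\hat J$ and $\hat J'$ contain that vertex, so $J$ meets $J'$, a contradiction. ∎

## 4. Set Intersection and Conflicts

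We now relate these properties to a partly convex network. Let $U$ be its set of unmarked variables. We use the theorem that a network of closed binary constraints is satisfiable if it has a 3-strategy (Feder & Vardi, 1998; Jeavons et al., 1998).

**Lemma 3 (Lifting).** *Let $\alpha$ be a member of a $k$-strategy $\mathcal H$ with $|\alpha|\le k-3$. Then $\alpha$ has a consistent extension to all of $U$.*

**Proof.** Restrict each variable of $U$ to the values compatible with $\alpha$. These form a subdomain. The instantiations $\delta$ of at most three variables of $U$ with $\alpha\cup\delta\in\mathcal H$ are a 3-strategy for the restricted network on $U$. That network is therefore satisfiable. ∎

This already settles the first case of the classification. Suppose a fixed outer grid is not a rooted minor. Then some vertex set $Y\supseteq S$ induces a graph with a tree decomposition of bounded width $w$, in which each component outside $Y$ has all its neighbours in one bag (Marx, Seymour, & Wollan, 2017; see Protopapas, Thilikos, & Wiederrecht, 2025, Theorem 1.3).

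**Proposition 1.** *A constant level decides all partly convex networks that exclude a fixed outer grid as a rooted minor.*

**Proof.** Take a $(w+4)$-strategy. Moving down the decomposition, choose a member on each bag that agrees with the choice on its parent. This gives a consistent instantiation of $Y$. Lemma 3 extends it to each remaining component. ∎

To go further we must locate the reason why two values are incompatible. Let $\Omega$ be the solution set of the network induced on $U$, and assume it is nonempty. Write $P_v$ and $P_{uv}$ for its projections. A *realization* of a walk $p$ in $U$ gives a value to each position of $p$, so that each step $uv$ receives a pair from $P_{uv}$. Let $I+p$ be the set of last values of the realizations that start in $I$. It is convex if $I$ is.

The next lemma is a form of the path duality of majority constraints (Dalmau & Krokhin, 2008; see also Chen, Dalmau, & Grußien, 2013). We include a proof.

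**Lemma 4 (Walks).** *Let $I\subseteq P_u$ and $J\subseteq P_v$ be nonempty and convex. If $I+p$ meets $J$ for every walk $p$ from $u$ to $v$, then some $f\in\Omega$ has $f(u)\in I$ and $f(v)\in J$.*

**Proof.** Call a network of closed binary constraints *cycle consistent* if it is arc consistent with nonempty domains, and $a\in\{a\}+p$ for every closed walk $p$ and every value $a$ at its start. The network with domains $P_v$ and constraints $P_{uv}$ is cycle consistent.

Take any cycle consistent network with sets $I,J$ as in the statement. Let $B_w$ be the intersection of all sets $I+p$ and $J+q$, over walks $p$ from $u$ to $w$ and $q$ from $v$ to $w$. If there are no such walks, $B_w$ is the whole domain. We claim that the restriction to the sets $B_w$ is cycle consistent.

Two sets $I+p$ and $I+p'$ meet, by cycle consistency along $p$ followed by the reverse of $p'$. The same holds for $J$. A set $I+p$ meets a set $J+q$ by hypothesis. So $B_w\neq\emptyset$ by Lemma 1.

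Let $a\in B_w$ and let $ww'$ be an edge. Since walks to $w'$ can be continued to $w$, the extension set of $a$ meets each of the sets defining $B_{w'}$. By Lemma 1 it meets $B_{w'}$. This gives arc consistency.

Finally, a closed walk at $w$ has a realization from $a$ to $a$. By arc consistency, it also has a realization within the restricted domains that starts at $a$, and another that ends at $a$. The majority of the three goes from $a$ to $a$ within the restricted domains. This proves the claim.

Apply the claim first to the given $I$ and $J$. Then apply it at each variable in turn, taking $I=J$ to be a single remaining value. The final network is arc consistent with singleton domains, and gives $f$. ∎

For a label $\sigma$ of a marked variable, let $X_\sigma$ be the set of $f\in\Omega$ compatible with $\sigma$. This set is convex in $\Omega$. Its projection $K_w(\sigma)$ to an unmarked variable $w$ is convex in $P_w$.

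**Definition 5.** Labels $\sigma,\tau$ of distinct marked variables form a *conflict* if they violate a binary constraint or if $X_\sigma\cap X_\tau=\emptyset$. A *witness* is a path between their variables on which every interior vertex $w$ is unmarked and has $K_w(\sigma)\cap K_w(\tau)=\emptyset$.

**Lemma 5 (Witnesses).** *Every conflict with $X_\sigma,X_\tau\ne\emptyset$ has a witness. Suppose the unmarked domains are square-free and witnesses of two conflicts share an interior vertex. Then $X_\sigma\cap X_{\sigma'}=\emptyset$ for some label $\sigma$ of the first conflict and some label $\sigma'$ of the second.*

**Proof.** If a binary constraint is violated, its edge is a witness. Otherwise, write each of $X_\sigma$ and $X_\tau$ as an intersection of convex sets $\{f:f(u)\in I\}$, one for each unmarked neighbour $u$. By Lemma 1, one of these sets for $\sigma$ is disjoint from one for $\tau$. Let the two be given by $I\subseteq P_u$ and $J\subseteq P_v$.

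Lemma 4 gives a walk $p$ from $u$ to $v$ with $(I+p)\cap J=\emptyset$. If $f\in X_\sigma$ and $f'\in X_\tau$ agreed at a vertex of $p$, following first $f$ and then $f'$ would realize $p$ from $I$ to $J$. So they never agree on $p$. Shorten $p$ to a path and add the two marked ends.

For the second statement, consider the four sets $K_w$ at the shared vertex. They do not form a square, so one set from each conflict gives a disjoint pair. ∎

## 5. Consistency on Square-Free Domains

We first treat networks drawn on a surface, and then reduce the general case to them.

### 5.1 Bordered Networks

**Definition 6.** A binary partly convex network is *$g$-bordered* if its graph contains a path with vertex set $S$, called the *border*, and has Euler genus at most $g$ after a new vertex $z$ is joined to all of $S$.

Border edges may carry universal constraints. By Euler's formula, a graph of Euler genus at most $g$ has no $K_{3,2g+3}$ minor.

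In this subsection, fix a $g$-bordered network with square-free unmarked domains and a $k$-strategy $\mathcal H$. We consider members $\alpha\in\mathcal H$ that instantiate only marked variables, and all extensions are taken within $\mathcal H$. In Theorem 1 we choose $k$ so that every $\alpha$ used has at most $k-4$ variables.

A label $\tau$ of a marked variable is *live* at $\alpha$ if $\alpha\cup\{\tau\}\in\mathcal H$. Extending $\alpha$ creates no new live labels. Lemma 3 gives the following fact.

> (∗) If $\tau$ is live, then $X_\tau\neq\emptyset$. Moreover, for every $\sigma\in\alpha$, the sets $X_\sigma$ and $X_\tau$ meet and $\sigma,\tau$ are not a conflict.

A conflict is live if both its labels are. Let $\Gamma_\alpha$ be the graph on $S$ consisting of the border edges and an edge for each pair of variables with a live conflict. It only loses edges when $\alpha$ is extended. Given a partition of the border into intervals, the *quotient* is obtained from $\Gamma_\alpha$ by contracting each interval.

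The counting in the next proof is modelled on the bucket arguments of Gartland and Lokshtanov (2020) and Pilipczuk, Pilipczuk, and Rzążewski (2021). We name its steps after Zhang and Yap's proof schema.

**Lemma 6 (Uncrossing).** *Given a partition into $q$ intervals, $\alpha$ can be extended by $O(q^6\log(nd))$ variables so that the quotient, together with a vertex adjacent to all of it, has Euler genus at most $g$.*

**Proof.** (*Consistency to Set*) By (∗) and Lemma 5, each live conflict has a witness. Fix one for each. The *bucket* of two distinct intervals is the set of live conflicts between them.

Suppose one conflict can be picked from every nonempty bucket so that no two witnesses share an interior vertex. Then the graph in the statement is a minor of the network graph with $z$ added, and we stop.

(*Set to Set*) Otherwise, pick independently and uniformly from the nonempty buckets. Two of the witnesses always share an interior vertex. Hence there are two buckets $B,B'$ for which this happens with probability at least $q^{-4}$. So the witness of some conflict in $B$ shares an interior vertex with the witnesses of at least a $q^{-4}$ fraction of $B'$.

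By Lemma 5, one label $\sigma$ of that conflict has the following property: at least a $q^{-4}/2$ fraction of the conflicts in $B'$ contain a label $\sigma'$ with $X_\sigma\cap X_{\sigma'}=\emptyset$.

(*Set to Consistency*) Add $\sigma$ to $\alpha$. By (∗), all those conflicts cease to be live. Now repeat. There are at most $q^2$ buckets, each has at most $(nd)^2$ members, and none ever grows. Each can serve as $B'$ only $O(q^4\log(nd))$ times. ∎

Uncrossing gives separators made of a few intervals. A binary search shrinks those intervals to single variables.

**Lemma 7 (Separation).** *Let $L,R$ be disjoint intervals with no edge of $\Gamma_\alpha$ between them. Then $\alpha$ has an extension $\alpha'$ by $O((g+1)^6\log n\log(nd))$ variables such that every path from $L$ to $R$ in $\Gamma_{\alpha'}$ contains an instantiated variable.*

**Proof.** We maintain a collection $\mathcal Z$ of at most $2g+3$ disjoint intervals outside $L\cup R$, whose union meets every path from $L$ to $R$. Initially it consists of the at most three intervals left by removing $L$ and $R$.

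In each round, halve every member of $\mathcal Z$ that is not a singleton, obtaining $\mathcal Z'$. Partition the border into $L$, $R$, the members of $\mathcal Z'$ and the maximal remaining intervals. This partition has $O(g+1)$ parts. Apply Lemma 6 to it.

Intervals are connected through border edges, so $\mathcal Z'$ separates $L$ from $R$ in the quotient. Let the new $\mathcal Z$ be a minimal subcollection that does so. After $\mathcal Z$ is removed from the quotient, each of its members is adjacent both to the component of $L$ and to the component of $R$. These two components and the added vertex give a $K_{3,|\mathcal Z|}$ minor. Hence $|\mathcal Z|\le2g+2$.

After $\lceil\log_2n\rceil$ rounds all members of $\mathcal Z$ are singletons. Instantiate them. ∎

**Theorem 1 (Bordered Networks).** *Level $O((g+1)^8\log^2n\log(nd))$ decides every $g$-bordered network with square-free unmarked domains.*

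**Proof.** We first show that any $W\subseteq S$ can be halved by extending $\alpha$ by at most $Q=O((g+1)^8\log n\log(nd))$ variables. By this we mean that, once the instantiated variables are deleted from $\Gamma_\alpha$, each component contains at most $|W|/2$ members of $W$.

Let $q=4(2g+5)$. If $|W|<q$, instantiate $W$. Otherwise, cut the border into at most $q$ intervals, each containing at most $2|W|/q$ members of $W$, and apply Lemma 6. The resulting quotient has no clique on $2g+6$ vertices. Apply Lemma 7 to every pair of intervals that are not adjacent in it. Each component now meets at most $2g+5$ intervals, and so contains at most $|W|/2$ members of $W$.

Next we prove a claim by induction on $|W|\ge1$. If
$$|\alpha|+Q(1+\log_2|W|)\le k-4,$$
then the variables of $W$ can be given labels that are live at $\alpha$ and contain no conflict.

Extend $\alpha$ to an $\alpha'$ that halves $W$. Give the instantiated members of $W$ their labels from $\alpha'$. Divide the other members according to their components, and apply induction to each part at $\alpha'$. All chosen labels are live at $\alpha'$, and hence at $\alpha$. No live conflict joins different components, and by (∗) none involves a label of $\alpha'$. This proves the claim.

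Take $k\ge Q(1+\log_2n)+4$. By Lemma 3, $\Omega\ne\emptyset$, which settles the case $S=\emptyset$. Otherwise apply the claim with $\alpha=\emptyset$ and $W=S$. The chosen labels satisfy the constraints on $S$, and their sets $X_\sigma$ are nonempty and meet pairwise. Lemma 1 completes them to a solution. ∎

### 5.2 Networks of Bounded Bidimensionality

Consider a rooted tree decomposition of a marked graph. For a node $t$, let $V_t$ be the union of the bags at and below $t$. Let $Y_t$ be the intersection of its bag with its parent's bag, empty at the root. Call a non-root node *plain* if $V_t\setminus Y_t$ has no marked vertex.

The *torso* at $t$ is the graph induced on its bag, with the intersection with each neighbouring bag made into a clique. That clique is also marked if there is a marked vertex on the neighbour's side outside the bag of $t$.

**Structure Theorem** (Protopapas et al., 2025, Theorem 1.4; Gorsky, Protopapas, & Wiederrecht, 2026, Theorem 1.1). *For each $b$ there is $\kappa$ such that every marked graph of bidimensionality at most $b$ has a rooted tree decomposition with all $|Y_t|\le\kappa$ and the following property. At every node other than a plain leaf, the torso has a set $A$ of at most $\kappa$ vertices whose deletion leaves $G_0\cup G_1\cup\dots\cup G_h$, with $h\le\kappa$, where:*

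1. *$G_0$ is embedded in a surface of Euler genus at most $\kappa$.*
2. *$G_1,\dots,G_h$ are pairwise disjoint, and each meets $G_0$ in the vertices of one face.*
3. *Each $G_i$ with $i\ge1$ has a path decomposition whose bags $B_x$ are indexed by the vertices $x$ of that face in their order, with $x\in B_x$ and $|B_x|\le\kappa+1$.*
4. *No marked vertex of the torso lies in $G_0$.*

*For fixed $b$, this structure can be found in polynomial time.*

We call the face vertices $x$ *ports* and the sets $B_x$ *blocks*.

**Lemma 8 (Reduction).** *Let $\mathcal D$ be a class of majority domains closed under subdomains. Fix $b$, and consider partly convex networks with unmarked domains in $\mathcal D$.*

*(i) Suppose level $k$ decides the $5\kappa$-bordered networks with at most $n$ variables and $d^{\kappa+1}$ values per variable. Then level $2\kappa+(\kappa+1)k+3$ decides the networks of bidimensionality at most $b$ with $n$ variables and at most $d$ values per variable.*

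*(ii) If the $5\kappa$-bordered networks can be solved in polynomial time, so can those of bidimensionality at most $b$.*

**Proof.** First enforce arc consistency on the constraints between unmarked variables. This leaves subdomains, and removes no value used by a solution or a 2-strategy. Now every label, marked or not, has a convex extension set in every unmarked neighbour.

Call an instantiation of $Y_c$ *extendable* if it has a consistent extension to $V_c$. Let $t$ be a node that is not plain. Call an instantiation *admissible* if it is consistent and is extendable on each $Y_c$ that it covers, for the non-plain children $c$ of $t$. Fix an admissible instantiation $\alpha$ of $A\cup Y_t$.

*Step 1: a bordered network.* Let $U'$ consist of the vertices of $G_0$ that are not ports, together with $V_c\setminus Y_c$ for all plain children $c$. All these variables are unmarked. Let $\Omega'$ be the set of instantiations $f$ of $U'$ for which $\alpha\cup f$ is a consistent instantiation. It is closed under the majority operations.

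For a label $(y,a)$ with $y\in U'$, let $X(y,a)=\{f\in\Omega':f(y)=a\}$. For $y$ in a block, let $X(y,a)$ consist of the $f\in\Omega'$ that satisfy the constraints between $y=a$ and $U'$. For an instantiation $\gamma$ of a block, let $X(\gamma)$ be the intersection of these sets over its labels. All these sets are convex in $\Omega'$.

Define a network $N$ on the vertices of $G_0$, with the ports marked.

- The domain of a non-port is its projection of $\Omega'$.
- The domain of a port $x$ consists of the instantiations $\gamma$ of $B_x$ with $\alpha\cup\gamma$ admissible and $X(\gamma)\ne\emptyset$.
- The graph is $G_0$ together with a border that runs through the ports of each face in order, one face after another.
- On each edge, two values are allowed if their sets $X$ meet. For two ports we also require their union to be a consistent instantiation.

This network is partly convex, with unmarked domains in $\mathcal D$. Within each face we can draw its part of the border and a new vertex joined to its ports. Identifying the new vertices and linking the parts of the border adds at most $4\kappa$ to the Euler genus. So $N$ is $5\kappa$-bordered.

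*Step 2: $\alpha$ extends consistently to $V_t$ if and only if $\Omega'\ne\emptyset$ and $N$ is satisfiable.* The forward direction follows by restriction. Conversely, take a solution of $N$. Consecutive blocks agree, so the path decompositions make it, together with $\alpha$, a single instantiation $\varphi$ of the bag.

A torso edge $yy'$ outside $A$ lies in a block or in $G_0$. In either case its constraint holds, and $X(y,\varphi(y))$ meets $X(y',\varphi(y'))$. Binary constraints with an end in $A$ hold by the choice of $\alpha$ and of the domains.

A clique of marked torso vertices avoids $G_0$, so its part outside $A$, if nonempty, lies in one block. Admissibility therefore gives every constraint on marked variables in the bag. It also gives an extension to $V_c$ for every non-plain child $c$, since $Y_c$ is such a clique.

For a plain child $c$, the set $Y_c\setminus A$ is a torso clique. The nonempty sets $X(y,\varphi(y))$ for its members meet pairwise. Lemma 1 gives an $f\in\Omega'$ in all of them, and we use $f$ on $V_c\setminus Y_c$. Different children interact only through the bag, so these extensions combine.

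*Step 3: the conclusions.* For (ii), compute the extendable instantiations at the non-plain nodes from the leaves upward, trying every $\alpha$. Constructing $N$ takes polynomially many satisfiability tests on networks of closed binary constraints.

For (i), let $\mathcal H$ be a strategy of the stated level. We show from the leaves upward that its members on $Y_t$ are extendable. Extend such a member to $\alpha\in\mathcal H$ on $A\cup Y_t$. By induction, all members of $\mathcal H$ are admissible, and by Lemma 3, $\Omega'\neq\emptyset$.

Consider all choices of values for at most $k$ variables of $N$ whose underlying labels, together with $\alpha$, form a member of $\mathcal H$. By Lemma 3, the sets $X$ of such a choice have a common element. So the values lie in the domains of $N$ and are consistent there. These choices form a $k$-strategy for $N$. Hence $N$ is satisfiable, and Step 2 applies. At the root we obtain a solution. ∎

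Theorem 1 and Lemma 8 give the main upper bound. The domains may be large and may differ between variables.

**Theorem 2 (Square-Free Domains).** *For every fixed $b$, level $O(\log^2n\log(nd))$ decides all partly convex networks with square-free unmarked domains and bidimensionality at most $b$.*

## 6. Networks That Need a High Level of Consistency

Both lower bounds come from drawing a binary network inside an outer grid.

### 6.1 Drawing a Network

Let $N$ be a binary network given by $r$ forbidden pairs of labels, with every variable occurring in some pair. Designate one label of each pair as *first*. Assign the $2r$ ends of the pairs to distinct columns, so that the columns of each variable are consecutive. Each pair then spans an interval of columns. Two pairs *cross* if their intervals intersect and neither contains the other.

Take a grid with these columns and rows $0,\dots,r$. Row 0 is marked. It holds a copy of the appropriate variable in each column, and consecutive copies of a variable are constrained to be equal.

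Order the pairs by increasing interval length. Draw the $i$th as a *wire* that rises from its first end to row $i$, follows that row, and descends to its other end. Wires share no edges, and each cell lies on at most two wires. Two wires share a cell only if their pairs cross.

Give all unmarked cells a majority domain having convex sets $I,I',J,J'$ with
$$I\cap I'=J\cap J'=\emptyset,\qquad I\cap J',\ \ I'\cap J,\ \ I'\cap J'\ \text{ all nonempty}.\tag{1}$$
At each of its unmarked cells, a wire has an *on set* $I$ and an *off set* $I'$. At a shared cell, one of the two wires uses $J$ and $J'$ instead.

For a pair with first label $(x,a)$, second label $(y,b)$ and unmarked cells $v_1,\dots,v_l$, impose these constraints:

- if $x=a$, then $v_1$ is in its on set;
- for each $i<l$, $v_i$ is in its off set or $v_{i+1}$ is in its on set;
- if $y=b$, then $v_l$ is in its off set.

The middle constraints are closed, since among three allowed tuples two satisfy the same alternative. So the resulting network $N^*$ is partly convex, and its graph is a subgraph of an outer grid.

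**Lemma 9 (Drawing).** *If $N^*$ is satisfiable, so is $N$. The converse holds if $I\cap J\ne\emptyset$. A $2k$-strategy for $N$ yields a $k$-strategy for $N^*$, provided that $I\cap J\neq\emptyset$ or that no member contains the first labels of two crossing pairs.*

**Proof.** If $x=a$, every cell of the wire is forced into its on set, so $y\neq b$. This gives the first statement.

In the other direction, switch a wire on when its first label holds, and off otherwise. Give each unmarked cell a fixed element of the intersection of the sets selected there. By (1), this is possible unless two wires that are on meet and $I\cap J=\emptyset$.

The value of each cell depends on at most two variables of $N$. A consistent instantiation of $N$ induces consistent values on the cells it determines, which gives the converse. The instantiations of at most $k$ cells induced by members of the $2k$-strategy form a $k$-strategy. To add a cell, restrict the member to the at most $2k-2$ variables in use and extend it by at most two. ∎

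### 6.2 Squares and Overlapping Sets

**Theorem 3 (Squares).** *Fix a majority domain with a square as the unmarked domain. For partly convex networks on subgraphs of outer grids, satisfiability is NP-complete and level $\Omega(\sqrt n)$ is needed, even with at most four values per marked variable.*

**Proof.** A square satisfies (1) with $I\cap J\neq\emptyset$. Lemma 9 then gives a reduction from 3-colouring.

For the level, we draw a parity network of the kind used by Atserias et al. (2007). Take a cubic expander on $p$ vertices. For a fixed $\varepsilon>0$, deleting at most $\varepsilon p$ vertices always leaves a component with more than $p/2$ vertices. A value of a vertex assigns bits to its three edges. The sum must be odd at one chosen vertex and even at the others, and neighbours must agree on their common edge. Adding all the sums shows that there is no solution.

Consider the instantiations of at most $\varepsilon p$ vertices that come from an edge labelling with exactly one wrong sum, located in the large component left by deleting those vertices. To add a vertex, move the wrong sum into the new large component by flipping a path within the old one. So these instantiations form a $\lfloor\varepsilon p\rfloor$-strategy. The drawing has $O(p^2)$ variables, and Lemma 9 applies. ∎

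Two sets *overlap* if they meet and neither contains the other. This happens already in the path $0,1,2$, with the convex sets $\{0,1\}$ and $\{1,2\}$.

**Theorem 4 (Overlapping Sets).** *Fix a majority domain with two overlapping convex sets as the unmarked domain. Partly convex networks on subgraphs of outer grids need level $\Omega(\log n)$, even with $O(\log n)$ values per marked variable.*

**Proof.** Let $I'$ and $J'$ overlap. Take singletons $I\subseteq J'\setminus I'$ and $J\subseteq I'\setminus J'$. Then (1) holds.

The variables of $N$ are the nodes of a complete binary tree of height $h$. Each inner node *points* left or right. Each leaf *chooses* one of its $h$ proper ancestors. It is forbidden that a leaf $x$ chooses $t$ while $t$ points towards $x$, and the leaf's label is first in this pair. Following the pointers from the root leads to a leaf with no allowed choice, so $N$ is unsatisfiable.

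Arrange the variables in in-order. At each inner node, put first the ends from leaves on its left, nearest leaf first, and then the ends from leaves on its right, farthest leaf first. Pairs that end at the same inner node then never cross.

Call a pair *chosen* when its first label is present. Let $\mathcal H$ consist of the consistent instantiations of at most $h$ variables in which no two chosen pairs cross and no node is chosen from both sides. We show that $\mathcal H$ is an $h$-strategy. Take a member with fewer than $h$ variables. A new inner node can point away from the leaves that choose it. For a new leaf $x$ there are two cases.

*Case 1: some chosen interval contains the columns of $x$.* Take a shortest one, $w'$, joining a leaf $x'$ to a node $t$. Then $x$ lies below $t$ on the same side as $x'$. Let $x$ choose $t$. Its interval $w$ lies inside $w'$, and only crossings need checking.

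A chosen interval $w''$ crossing $w$ has an end inside $w'$, so it lies inside $w'$. By the choice of $w'$, it does not contain the columns of $x$. So it contains the end of $w$ at $t$, and one of its own ends lies between the ends of $w$ and $w'$ at $t$. That end is a column of $t$. Hence $w''$ does not cross $w$, a contradiction.

*Case 2: no chosen interval contains the columns of $x$.* Call an ancestor of $x$ *blocked* if it points towards $x$ or is chosen from the side not containing $x$. Each instantiated variable blocks at most one ancestor, so some ancestor is not blocked. Let $x$ choose the highest such ancestor $t$.

Suppose a chosen pair joining $x'$ to $t'$ crosses the new pair. Then $t'\ne t$, and its interval contains the new pair's end at $t$. So $t$ lies strictly between $x'$ and $t'$ in the in-order. It follows that $t$, and with it $x$, lies below $t'$ on the same side as $x'$. Thus $t'$ is a higher ancestor of $x$ that is not blocked, a contradiction.

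By Lemma 9, $N^*$ is unsatisfiable and has an $\lfloor h/2\rfloor$-strategy. It has $2^{\Theta(h)}$ variables, since there are $h2^h$ forbidden pairs. ∎

### 6.3 The Classification

**Theorem 5 (Classification).** *Let $D$ be a majority domain and $\mathcal C$ a class of marked graphs closed under rooted minors. Consider the partly convex networks with graph in $\mathcal C$ whose unmarked domains are subdomains of $D$. Let $\lambda(n)$ be the least level that decides all of them with at most $n$ variables and at most $n$ values per variable.*

1. *If $\mathcal C$ misses some outer grid, then $\lambda(n)=O(1)$.*
2. *If $\mathcal C$ contains all outer grids but misses some full grid, and $D$ is square-free, then $\lambda(n)=O(\log^3n)$. If in addition some subdomain of $D$ has overlapping convex sets, then $\lambda(n)=\Omega(\log n)$.*
3. *In every other case, $\lambda(n)=\Omega(\sqrt n)$ and satisfiability is NP-complete.*

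**Proof.** Part 1 is Proposition 1. Part 2 follows from Theorems 2 and 4. In part 3, either $\mathcal C$ contains all outer grids and a subdomain of $D$ has a square, or $\mathcal C$ contains all full grids. The first possibility is covered by Theorem 3. For the second, take the networks of Theorem 3 over $\{0,1\}^2$ and mark every variable. ∎

In part 2, enforcing consistency decides satisfiability in quasi-polynomial time. It needs no embedding, no decomposition and no knowledge of the majority operation.

## 7. Tight Domains and Tree Domains Revisited

For the domains of Examples 1 and 2 we can say more. Both arguments use a spanning forest whose roots are the marked variables. A *root path* is the path in this forest from a vertex to its root. The following lemma is the standard decomposition of a surface graph along a spanning tree (Eppstein, 2000; Dujmović, Morin, & Wood, 2017).

**Lemma 10 (Root Paths).** *Given a spanning forest rooted at $S$, the graph of a $g$-bordered network has a tree decomposition in which every bag is a union of at most $2g+3$ root paths.*

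**Proof.** Add $z$, which turns the forest into a spanning tree rooted at $z$. Take a cellular embedding of Euler genus at most $g$. Add edges, allowing loops and parallel edges, until every face has at most three sides. The duals of the non-tree edges connect all faces, so they contain a spanning tree $T^*$ on the faces. By Euler's formula, at most $g$ edges belong to neither tree.

Let the bag of a face consist of the paths to $z$ from its vertices and from the ends of these leftover edges. Every edge lies in a bag. A vertex $v$ lies in all bags if it is $z$ or if its subtree contains an end of a leftover edge. Otherwise it lies exactly in the bags of the faces touching its subtree. A tour around that subtree visits these faces cyclically. It crosses only edges dual to $T^*$, except for one crossing of the parent edge of $v$. So these faces are connected in $T^*$. Finally, delete $z$. ∎

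### 7.1 A Constant Level for Tight Domains

**Theorem 6 (Tight Domains).** *For every fixed $b$, a constant level decides all partly convex networks with tight unmarked domains and bidimensionality at most $b$.*

**Proof.** By Lemma 8 it suffices to solve a $g$-bordered network that has a strategy $\mathcal H$ of level $6(2g+3)+3$. By Lemma 3 we can fix $o\in\Omega$.

For adjacent unmarked $u,v$, say that $u$ *drives* $v$ if $o(u)$ is the only value paired with $o(v)$ in $P_{uv}$. In that case, by tightness, each value of $u$ other than $o(u)$ determines a value of $v$ other than $o(v)$. If $u$ does not drive $v$, then $o(v)$ is paired with all of $P_u$.

Let $W$ consist of the unmarked neighbours of $S$ and all variables reached from them by driving steps. A consistent instantiation of $S\cup W$ that uses values from the sets $P_v$ extends to a solution, by using $o$ elsewhere.

Choose a spanning forest of $S\cup W$ in which each root path $s,v_1,\dots,v_l$ has $v_i$ driving $v_{i+1}$. Along such a path, a member of $\Omega$ follows $o$ for a while, and after that is determined by its first differing value.

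Any member of $\mathcal H$ can *pin* the path using at most three more variables. It instantiates $s$ and scans the path, keeping only the last two variables, until it reaches a differing value or the end. The labels kept determine the values on the whole path.

Now move down the decomposition of Lemma 10. At each bag, extend the parent's member to pin the bag's paths, and then restrict to the at most $3(2g+3)$ labels that pin them. Before this restriction, Lemma 3 gives a consistent extension to all of $U$. So the pinned values are consistent on the bag, lie in the sets $P_v$, and agree with those of the parent. Together they give the required instantiation of $S\cup W$. ∎

### 7.2 A Polynomial Algorithm for Tree Domains

For tree domains, Theorem 4 rules out a constant level. We let the forest depend on the solution, and show that its root paths come from a short list. The use of solution-dependent shortest paths as separators follows the Voronoi method of Marx and Pilipczuk (2015).

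**Lemma 11 (Labelled Paths).** *Consider a connected binary partly convex network with $S\neq\emptyset$ whose unmarked domains are tree domains. In polynomial time one can list at most $(nd)^2$ paths of labels with the following property. If the network is satisfiable, it has a solution and a spanning forest rooted at $S$ all of whose root paths, labelled by that solution, are in the list.*

**Proof.** We may assume $\Omega\ne\emptyset$. Fix $o\in\Omega$. Order $P_v$ by $a\le a'$ if $a$ lies on the path from $o(v)$ to $a'$, and order $\Omega$ coordinatewise. Then $m(o,f,f')$ is the meet of $f$ and $f'$, so every nonempty convex subset of $\Omega$ has a least element. Also, if $f',f''\le f$, their coordinatewise maximum is $m(f',f'',f)$ and lies in $\Omega$.

For an unmarked label, put $X_{(v,a)}=\{f\in\Omega:f(v)=a\}$. Discard all labels $\sigma$ with $X_\sigma=\emptyset$, and let $\ell_\sigma$ be the least element of $X_\sigma$. Taking meets shows that
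$$f(v)\ge a\ \Longrightarrow\ f\ge\ell_{(v,a)}\qquad(f\in\Omega).\tag{2}$$
Let $\rho(\sigma)$ be the number of remaining unmarked labels $(v,a)$ with $a<\ell_\sigma(v)$. By (2), $a<a'$ implies $\rho(v,a)<\rho(v,a')$.

For each label $\sigma$ and each unmarked neighbour $v$ of its variable, draw an arc $\sigma\to(v,\ell_\sigma(v))$. By (2), neither $\ell$ nor $\rho$ increases along an arc. Give an arc with head $\tau$ the weight $M^{-\rho(\tau)}$, where $M=nd+1$. Add $M^{-nd-1}2^{-i}$ to the weight of the $i$th arc, which breaks all ties between paths and preserves strict comparisons.

List the lightest path from each marked label to each label it reaches, including the paths with no arcs. The elements $\ell_\sigma$ are found by solving networks of closed constraints, so this takes polynomial time.

Take a solution and keep its marked labels. Replace its unmarked part by the least element $f$ of the intersection of their sets $X_\sigma$. Call the labels of this new solution *true*.

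*Step 1: every true label is reached from a true marked label through true labels.* Suppose the set $W$ of variables whose true labels are not so reached is nonempty. For each edge $uw$ with $u\notin W$ and $w\in W$, let $\sigma$ be the true label of $u$ and put $a_{uw}=\ell_\sigma(w)$. Since $\ell_\sigma\le f$ and $w$ is not reached, $a_{uw}<f(w)$.

Let $f'\in\Omega$ be the coordinatewise maximum of the elements $\ell_{(w,a_{uw})}$, all of which are at most $f$. On each of these edges, $a_{uw}\le f'(w)\le f(w)$. The projection of $X_\sigma$ to $w$ is convex and contains both bounds, so it contains $f'(w)$. We may therefore replace $f$ by $f'$ on $W$ and still have a solution. As $f$ is least, $f'=f$ on $W$.

Choose $v\in W$ with $\rho(v,f(v))$ largest. Then $f(v)=\ell_{(w,a_{uw})}(v)$ for one of the edges $uw$. By (2),
$$\rho(v,f(v))\le\rho(w,a_{uw})<\rho(w,f(w)),$$
a contradiction.

*Step 2: the lightest path from the set of true marked labels to a true label uses only true labels.* Every unmarked label $(u,a)$ on this path has $a\le f(u)$. Suppose some has $a<f(u)$, and take the last one. It is followed by a true label $(w,f(w))$. Since
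$$f(w)=\ell_{(u,a)}(w)\le\ell_{(u,f(u))}(w)\le f(w),$$
there is also an arc from $(u,f(u))$ to $(w,f(w))$.

Step 1 gives a path from a true marked label to $(u,f(u))$. It has fewer than $M$ arcs, and every head on it has $\rho\ge\rho(u,a)+1$. So it is lighter than the single arc entering $(u,a)$. Using it in place of the original prefix gives a lighter route, a contradiction.

Prefixes of lightest paths are lightest. Hence the paths of Step 2 form a spanning forest rooted at $S$. Each is the lightest path between its own ends, so it is in the list. ∎

**Theorem 7 (Tree Domains).** *For every fixed $b$, partly convex networks whose unmarked domains are given tree domains, and whose bidimensionality is at most $b$, can be solved in polynomial time.*

**Proof.** By Lemma 8 it suffices to treat a $g$-bordered network with $g$ fixed. Components without marked variables are solved by path consistency. So assume the graph $G$ is connected and $S\ne\emptyset$.

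Let $\mathcal F$ consist of the consistent instantiations that are unions of at most $2g+3$ listed paths, including the empty one. It has $(nd)^{O(g+1)}$ members. For $\alpha\in\mathcal F$, write $G-\alpha$ for $G$ with the variables of $\alpha$ deleted.

Consider pairs $(\alpha,C)$ with $\alpha\in\mathcal F$ and $C$ a component of $G-\alpha$, in order of increasing $|C|$. Let $\partial C$ be the set of neighbours of $C$ outside $C$. *Accept* the pair if some $\beta\in\mathcal F$ satisfies three conditions:

- $\beta$ instantiates $\partial C$ and agrees with $\alpha$ there;
- $\beta$ instantiates a variable of $C$;
- $(\beta,C')$ is accepted for every component $C'$ of $G-\beta$ contained in $C$.

This takes polynomial time. By induction, acceptance implies that the values of $\alpha$ on $\partial C$ extend consistently to $C$. In particular, acceptance of $(\emptyset,V(G))$ gives a solution.

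Conversely, take the solution and forest of Lemma 11, and the decomposition of Lemma 10. The restriction of this solution to any bag belongs to $\mathcal F$. Let $\alpha$ be its restriction to a bag $B$, and let $C$ be a component of $G-\alpha$. The bags meeting $C$ form a subtree that avoids $B$. The one nearest to $B$ contains $\partial C$, because each vertex of $\partial C$ lies both in $B$ and in a bag of that subtree. Take $\beta$ to be the restriction of the solution to this nearest bag. Induction on $|C|$ shows that $(\alpha,C)$ is accepted. Finally, $(\emptyset,V(G))$ is accepted by using any nonempty bag. ∎

Theorems 2, 4 and 7 apply together to the networks of Example 3.

**Corollary 1.** *Consider planar partly convex networks with the marked variables on the outer face, and with unmarked domains that are total orders under the median. They can be solved in polynomial time, and level $O(\log^2n\log(nd))$ decides them. No constant level decides all of them, even when each unmarked variable has three values.*

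## 8. Conclusion

When every constraint is closed under a majority operation, the pairwise intersection property makes path consistency sufficient. When some variables carry arbitrary constraints, a property of four sets becomes decisive. For partly convex networks, this property and the two kinds of grid determine whether a polylogarithmic or a polynomial level is needed, for every majority operation on a finite set and every class closed under rooted minors.

Three questions remain within part 2 of Theorem 5. We have not closed the gap between $\log n$ and $\log^3n$. We do not know whether a constant level suffices for domains that are not tight but have no overlapping convex sets in any subdomain. Finally, our polynomial algorithms cover tree domains and tight domains, while for other square-free domains we obtain only quasi-polynomial time.

## References

Atserias, A., Bulatov, A., & Dalmau, V. (2007). On the power of $k$-consistency. *Proceedings of ICALP*.

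Barto, L., & Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science, 8*(1).

Bieliński, P. R., Piecyk, M., & Rzążewski, P. (2026). Maximum weight independent set in hereditary classes of ordered graphs. arXiv:2604.24343.

Chen, H., Dalmau, V., & Grußien, B. (2013). Arc consistency and friends. *Journal of Logic and Computation, 23*.

Dalmau, V., & Krokhin, A. (2008). Majority constraints have bounded pathwidth duality. *European Journal of Combinatorics, 29*.

Deville, Y., Barette, O., & Van Hentenryck, P. (1999). Constraint satisfaction over connected row convex constraints. *Artificial Intelligence, 109*.

Dujmović, V., Morin, P., & Wood, D. R. (2017). Layered separators in minor-closed graph classes with applications. *Journal of Combinatorial Theory B, 127*.

Eppstein, D. (2000). Diameter and treewidth in minor-closed graph families. *Algorithmica, 27*.

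Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing, 28*.

Freuder, E. C. (1982). A sufficient condition for backtrack-free search. *Journal of the ACM, 29*.

Ganian, R., Ramanujan, M. S., & Szeider, S. (2017). Combining treewidth and backdoors for CSP. *Proceedings of STACS*. arXiv:1610.03298.

Gartland, P., & Lokshtanov, D. (2020). Independent set on $P_k$-free graphs in quasi-polynomial time. *Proceedings of FOCS*.

Gorsky, M., Protopapas, E., & Wiederrecht, S. (2026). Quickly excluding an annotated planar graph. arXiv:2602.06516.

Jeavons, P., Cohen, D., & Cooper, M. C. (1998). Constraints, consistency and closure. *Artificial Intelligence, 101*.

Keil, J. M., Mitchell, J. S. B., Pradhan, D., & Vatshelle, M. (2017). An algorithm for the maximum weight independent set problem on outerstring graphs. *Computational Geometry, 60*.

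Kolaitis, P. G., & Vardi, M. Y. (2000). A game-theoretic approach to constraint satisfaction. *Proceedings of AAAI*.

Kong, S., Li, S., Li, Y., & Long, Z. (2017). On tree-preserving constraints. *Annals of Mathematics and Artificial Intelligence, 81*.

Marx, D., & Pilipczuk, Mi. (2015). Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476.

Marx, D., Seymour, P., & Wollan, P. (2017). Rooted grid minors. *Journal of Combinatorial Theory B, 122*.

Pilipczuk, Ma., Pilipczuk, Mi., & Rzążewski, P. (2021). Quasi-polynomial-time algorithm for independent set in $P_t$-free graphs via shrinking the space of induced paths. *Proceedings of SOSA*.

Protopapas, E., Thilikos, D. M., & Wiederrecht, S. (2025). Colorful minors. arXiv:2507.10467.

van Beek, P., & Dechter, R. (1995). On the minimality and global consistency of row-convex constraint networks. *Journal of the ACM, 42*.

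van Beek, P., & Dechter, R. (1997). Constraint tightness and looseness versus local and global consistency. *Journal of the ACM, 44*.

Zhang, Y., & Yap, R. H. C. (2006). Set intersection and consistency in constraint networks. *Journal of Artificial Intelligence Research, 27*, 441–464.
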